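# On Minimizing Convex Functions by Comparisons under Unknown Fitness-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call noise fitness-dependent when the law of an observed value depends on the search point only through its expected value. Additive and multiplicative noise are special cases. Jebalia and Auger showed that multiplicative noise can make the $(1+1)$-ES diverge, and attributed the failure to the noise model itself. We prove that it can be overcome without ever reading a function value. A single comparison-based algorithm almost surely has error $O(n^{-1/2})$, up to logarithms, after $n$ evaluations, provided that the noise is fitness-dependent, the expected value is convex and coercive, and second moments grow at most polynomially. The noise law is unknown and need not be monotone or continuous in the fitness. On smooth strongly convex functions in dimension $d$, with fixed and known bounds on curvature, noise level and initial error, an evolution strategy reaches accuracy $\epsilon$ in $O(d^2/\epsilon^2)$ evaluations, up to logarithms. This is the minimax order even when values are observed. We also show that fitness dependence cannot be dropped.

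## 1 Introduction

When an objective is measured or simulated, each evaluation at $x\in\mathbb R^d$ returns a random variable $\mathcal F(x)$, and one usually wants to minimize $f(x)=E\,\mathcal F(x)$. Evolution Strategies (ES) attempt this using only the order of the observed values. An order is unchanged by increasing transformations, whereas the minimizer of an expectation is not, so it is not clear when the attempt can succeed. We study this question for *fitness-dependent* noise,

$$\mathcal F(x)\sim\nu_{f(x)},\tag{1}$$

where $(\nu_t)$ is an unknown family of laws and $\nu_t$ has mean $t$. This covers additive noise, multiplicative noise $f(x)(1+\mathcal N)$ with $\mathcal N$ centered, their combinations, and Bernoulli or Poisson observations.

Arnold and Beyer [3] analyzed the $(1+1)$-ES under multiplicative noise in the limit of large dimension. In finite dimension, Jebalia and Auger [12] proved that its scale-invariant version converges on the sphere if the lower end $m_{\mathcal N}$ of the support of $\mathcal N$ exceeds $-1$, and diverges if $-\infty<m_{\mathcal N}<-1$. Rates were studied in [13]. They also observed divergence of a comma strategy, and concluded that the difficulty belongs to the noise model. Uchida et al. [20] later showed that the expected rank-based utility can be maximal away from the optimum. The remedies in [7, 20] average observed values, and so are not comparison-based. The guarantees for noisy comparisons that we know of assume additive noise, or more generally that the better of two points is more likely to win [8, 11, 17, 18]; see also [9].

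This assumption fails in very simple cases. Let $\mathcal N=\pm2$ with equal probabilities, so that $\mathcal F(x)$ is $3f(x)$ or $-f(x)$, and let $0<f(x)<f(y)$. The point $x$ wins if both observations are positive, and $y$ wins if both are negative. Otherwise the negative observation wins. The comparison is a fair coin, however large the gap.

We show that comparisons nevertheless suffice under (1), when $f$ is convex and coercive and the second moments grow at most polynomially. They achieve the exponent $1/2$ known for algorithms that observe values [1, 19]. Section 2 explains the obstacle and the way around it. Section 3 gives the algorithms and results, and Section 4 discusses their scope. Complete proofs are in the Appendix.

## 2 Motivations

**Why re-evaluation is not enough.** Keep the noise $\mathcal N=\pm2$, take two points with $\|x-y\|=1$, and consider two translated spheres.

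| Expected value $f(\cdot)$ | Values at $x$ | Values at $y$ | Better point |
|---|---|---|---|
| $\lVert\cdot-x\rVert^2+1$ | $-1,\ 3$ | $-2,\ 6$ | $x$ |
| $\lVert\cdot-y\rVert^2-2$ | $-3,\ 1$ | $-6,\ 2$ | $y$ |

In both rows, the values at $y$ enclose those at $x$. All rankings of repeated evaluations of $x$ and $y$ therefore have the same law in the two cases. No vote, quantile or rank test on these evaluations can identify the better point.

Some information about the shape of $f$ is needed too. With this noise, $f$ and $-f$ produce identically distributed comparisons. On a bounded interval, one cannot even tell whether a linear function increases or decreases.

**The mirror level.** Ranks cannot order two means, but they can recognize that two laws are equal. Follow the ray from $x$ through $y$, and suppose that $f$ is convex and eventually returns to the level $f(x)$.

If $y$ is better, the level of $x$ is crossed again beyond $y$. By (1), the law seen at $x$ reappears there. If $y$ is worse, all points beyond $y$ have a larger mean, so this law cannot reappear. In the second row of the table it reappears at $2y-x$.

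Two difficulties remain. Since $t\mapsto\nu_t$ may be discontinuous everywhere, sampling near the mirror point is of no use, and we have to match mixtures over whole ranges of levels. Moreover, the mirror region is short and its position is unknown. It has to be found at about the cost of estimating a single mean.

## 3 Convergence of comparison-based search

**Mathematical model.** Given the past, an evaluation at $x$ has the law of $\mathcal F(x)$. The noise is fitness-dependent if (1) holds for a measurable family $(\nu_t)$. A *comparison-based* algorithm chooses its points adaptively, possibly at random, and learns only the order, including ties, of all values obtained so far. Its cost is the number of evaluations. We write $f^*=\min f$, and $\mathbb B(R)$ for the closed ball of radius $R$ about the origin. Coercive means that $f(x)\to\infty$ as $\|x\|\to\infty$. The letter $C$ denotes absolute constants, and $0<\delta\le1/2$ throughout.

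**Theorem 1.** *For each $d$ there is a comparison-based algorithm, with no other input, that has the following property. Suppose that the noise is fitness-dependent, $f$ is convex and coercive, and $E\,\mathcal F(x)^2$ is bounded by a polynomial in $\|x\|$. Then the point $\hat X_n$ recommended after $n$ evaluations satisfies, almost surely,*

$$f(\hat X_n)-f^*=O\big(n^{-1/2}\ln^C n\big).$$

**Theorem 2.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Let the noise be fitness-dependent, with standard deviation at most $a+b(f(x)-f^*)$, where $a,b\ge0$. Suppose that $\mu,L,a,b$ and a bound $D_0\ge f(X_0)-f^*$ are known. For $0<\epsilon\le D_0/2$, a comparison-based ES started at $X_0$ returns a point with $f-f^*\le\epsilon$, with probability at least $1-\delta$, at cost at most*

$$C\,d^2\kappa^3\Big(\frac{a^2}{\epsilon^2}+\kappa^2(1+b)^2\ln\frac{D_0}{\epsilon}\Big)\,\ln^5\!\Big(2d\kappa\big(1+b+\tfrac a\epsilon\big)\Big)\,\ln\frac{4\kappa\ln(D_0/\epsilon)}{\delta}.\tag{2}$$

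Both theorems rest on the selection procedure of Proposition 1. They are deduced in the Appendix from Propositions 2 and 3 respectively.

Our main statistical tool is the relative deviation inequality of Vapnik and Chervonenkis [6, Theorem 5.1]. Its two one-sided versions, together with $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max(p,q)}$, give the following form.

**Lemma 1.** *Let $\mathcal A$ be the class of intervals of $\mathbb R$, or of products of two intervals in $\mathbb R^2$. Let $\Pi_n$ be the empirical measure of $n$ independent draws from a law $\Pi$. With probability at least $1-\delta$,*

$$\sup_{A\in\mathcal A}\big|\sqrt{\Pi_n(A)}-\sqrt{\Pi(A)}\big|\le2\sqrt{\frac{4\ln(2n+1)+\ln(8/\delta)}{n}}.$$

For $0<\gamma\le1$, let $n(\gamma,\delta)$ be the smallest $n$ for which the right side is at most $\gamma$. Then $n(\gamma,\delta)\le C\gamma^{-2}\ln(1/(\gamma\delta))$. For finite measures on $\mathbb R$, define

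$$\rho(M,M')=\sup_{A\text{ interval}}\big|\sqrt{M(A)}-\sqrt{M'(A)}\big|,$$

where unbounded intervals are allowed. For weighted empirical measures, $\rho$ depends only on the weights and the order of the values.

**The selection procedure.** The procedure $\mathrm{Select}(x,y,z;K,\delta)$ takes three points, with $y$ strictly between $x$ and $z$, and a precision $K\ge2$. Identify $s\in[0,1]$ with $x+s(z-x)$, and let $s_y$ be the position of $y$. Round $K$ up to a power of two and set

$$k=\log_2(4K^2),\quad j^*=\log_2(4K),\quad\Delta_j=2^{-j},\quad\gamma_j=\frac{\Delta_j}{200k},\quad B=32k^2,\quad\delta'=\frac{\delta}{400k^2K}.$$

A weight $w$ on $[0,s_y/2]$ is *admissible* if $w=\int1_{I_\tau}\,\pi(d\tau)$, for a measurable family of intervals $I_\tau$ and a positive measure $\pi$ of mass at most $B$.

1. Draw $N=n(\gamma_{j^*}/\sqrt B,\delta')$ independent positions $s_i$ from the density $q(s)\propto1/(s+1/K)$ on $[0,s_y/2]$, and evaluate each once. Let $\hat M_w$ put mass $w(s_i)/N$ on the $i$-th value.
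2. For each power of two $\omega$ with $1/(8kK)<\omega\le1$, list all *cells* $[s_y+i\omega,s_y+(i+1)\omega]$, $i\in\mathbb N$, contained in $[s_y,1]$. Treat each list in stages $j=0,\dots,j^*$:
   - For each cell $J$ in the list, evaluate $n(\gamma_j,\delta')$ new independent uniform points of $J$. Let $\hat Q_J$ be the empirical law of their values.
   - Say that $J$ *passes* if $\rho(\hat Q_J,\hat M_w)\le2\gamma_j$ for some admissible $w$.
   - Keep the $1+48kK\Delta_j$ rightmost cells that pass, or all that pass if there are fewer.
3. Return $y$ if some list is nonempty at the end, and $x$ otherwise.

Only the traces of intervals on the samples matter. Deciding whether a cell passes is therefore a finite linear feasibility problem, whose data are positions and ranks.

**Proposition 1 (Selection).** *The procedure costs at most $CK^2\ln^5(K/\delta)$. Suppose that the noise is fitness-dependent, that $f(z)\ge f(x)$, and that for some $S>0$:*

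- *the function $\phi(s)=f(x+s(z-x))$ is convex and $S$-Lipschitz on $[0,1]$;*
- *the noise variance is at most $S^2$ on the segment $[x,z]$.*

*Then, with probability at least $1-\delta$, the returned point satisfies $f\le\min(f(x),f(y))+S/K$.*

*Sketch of the proof (details in the Appendix).* Take $S=1$. Under a second moment bound, measures that are close for $\rho$ have close means. A cell that passes stage $j$ thus lies, on average, at most $\Delta_j$ above the reference levels. If $y$ is clearly worse, this eliminates every cell. If $y$ is clearly better, convexity provides a cell whose mixture of levels is reproduced exactly by an admissible weight. This cell passes every test, and only $O(kK\Delta_j)$ cells to its right can pass. Stage $j$ costs about $K/\Delta_j$, which sums to about $K^2$. □

**General convex functions.** We combine Select with a cutting-plane method.

**Proposition 2 (Convex functions).** *Let the noise be fitness-dependent, and let $f$ be convex with a minimizer in $\mathbb B(1)$. Suppose that $R\ge2$ and $S>0$ are known and satisfy:*

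- *$f(z)\ge\max_{\mathbb B(1)}f$ whenever $\|z\|=R$;*
- *on $\mathbb B(R)$, the function $f$ is $S/(2R)$-Lipschitz and the noise variance is at most $S^2$.*

*For $0<\epsilon\le S/2$, a comparison-based algorithm evaluating only in $\mathbb B(R)$ returns a point with $f-f^*\le\epsilon$, with probability at least $1-\delta$. Its cost is at most $C\big(d\ln\frac{S}{\epsilon\delta}\big)^C(S/\epsilon)^2$, whether or not the assumptions hold.*

*Sketch of the proof (details in the Appendix).* Near a random point, a convex function is almost linear along the coordinate axes. Select then determines the ratios of its partial derivatives, which gives a cut. We measure the departure from linearity relative to the gradient. The accuracy required of Select is then proportional to $\epsilon$, up to logarithms. □

**An evolution strategy for smooth functions.** We use mirrored offspring with pairwise selection [4]. In the setting of Theorem 2, put

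$$D_n=\Big(1-\frac1{768\kappa}\Big)^nD_0,\quad r_n=\sqrt{\frac{2D_n}\mu},\quad\sigma_n=\frac{r_n}{96\kappa},\quad K_n=\frac{\sqrt d\,\big(a+32(1+b)\kappa D_n\big)}{L\sigma_n^2}.$$

Let $T$ be the first index with $D_T\le\epsilon$, and let $\lambda=\lceil64d(1+\sqrt{2\ln(T/\delta)})^2\rceil$. At iteration $n<T$, draw $\lambda$ independent uniform unit vectors $U_i$ and call

$$\mathrm{Select}(X_n-\sigma_nU_i,\ X_n+\sigma_nU_i,\ X_n+3r_nU_i;\ K_n,\ 1/4).$$

Write the winner as $X_n+\sigma_nV_i$, where $V_i=\pm U_i$, and set

$$X_{n+1}=X_n+\sigma_n\frac{\sqrt d}{\lambda}\sum_{i=1}^\lambda V_i.\tag{3}$$

**Proposition 3 (Smooth strongly convex functions).** *Under the assumptions of Theorem 2, with probability at least $1-\delta$, the sequence (3) satisfies $f(X_n)-f^*\le D_n$ for all $n\le T$.*

*Sketch of the proof (details in the Appendix).* The difference between two mirrored offspring has a linear part of order $\sigma_n\|\nabla f(X_n)\|/\sqrt d$. The remainder is odd in $U_i$, and the Poincaré inequality bounds it by order $L\sigma_n^2/\sqrt d$. Selection to this accuracy gives a descent direction on average. □

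**Limits of comparison-based search.** Call an algorithm *$\lambda$-generational* if it submits batches of at most $\lambda$ points and learns only the ranking of the new values within each batch. Comma strategies with a bounded population are of this kind.

**Proposition 4 (Limits).**

1. *Theorem 1 is false without fitness dependence, even for strongly convex quadratic $f$.*
2. *For every $\lambda\ge2$ there are $S_\lambda,c_\lambda>0$ such that the following holds for all small $\epsilon$. Consider a $\lambda$-generational algorithm making at most $c_\lambda\epsilon^{-4}$ evaluations, all in $\mathbb B(3)$. On some objective satisfying the assumptions of Proposition 2 with $R=3$ and $S=S_\lambda$, its error exceeds $\epsilon$ with probability at least $1/4$.*

*Sketch of the proof (details in the Appendix).* For the first claim, rescaling the negative observations can move the minimizer without changing any comparison. For the second, we perturb the uniform density by a Legendre polynomial, which rankings of $\lambda$ values do not detect to first order. □

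## 4 Discussion and conclusion

Consider the model $\mathcal F(x)=(\|x\|^2+\alpha)(1+\mathcal N)$ of [12], with $\alpha\ge0$ and $E\mathcal N>-1$, and assume that $\mathcal N$ has finite variance. Theorem 1 applies whatever the value of $m_{\mathcal N}$, including $-\infty$. Theorem 2 applies with $b=\sqrt{\operatorname{Var}\mathcal N}/(1+E\mathcal N)$ and $a=bf^*$. For $\alpha=0$, the cost (2) grows as $\ln(1/\epsilon)\ln\ln(1/\epsilon)$, which is log-linear convergence up to the iterated logarithm. The threshold $m_{\mathcal N}=-1$ therefore does not limit comparison-based search as a whole.

Additive Gaussian noise satisfies (1). For that noise, the minimax error on a smooth strongly convex class with fixed parameters has order $d/\sqrt n$, even when values are observed [2, 19]. The term $d^2a^2/\epsilon^2$ in (2) is thus optimal in $d$ and $\epsilon$. At fixed condition number and small $\epsilon$, discarding the values costs only logarithmic factors in the worst case over the noise models of Theorem 2. By Proposition 4, algorithms with generations of bounded size cannot match the rate of Proposition 2.

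The matching of mirror levels is, to our knowledge, new. The surrounding devices have known origins. Testing with increasing precision is successive elimination [10]. Descent from signs of random differences appears in [18], and the Poincaré argument in [2]. Cuts and gradient directions are obtained from comparisons in [15, 21], and almost linearity at random points is used in [16].

Our results count evaluations only, and the constants are too large for practical use. The powers of $d$ in Proposition 2 and of $\kappa$ in (2) are not optimized. We have not treated infinite variance, nor removed the iterated logarithm when $a=0$.

## Appendix

**Proof of Proposition 1.** Dividing all values by $S$ changes no comparison, so we take $S=1$. Put $\eta=1/K$ and note that $k\ge4$ and $\Delta_{j^*}=\eta/4$.

*Cost.* There are at most $2k$ widths. For each width, stage $j$ tests at most $97kK\Delta_j$ cells. Hence there are at most $388k^2K$ tests. A test at stage $j$ costs at most $Ck^2\Delta_j^{-2}\ln(K/\delta)$. Since $\sum_j\Delta_j^{-1}\le8K$, the tests cost at most $Ck^4K^2\ln(K/\delta)$ in total. The same bound holds for $N$.

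*The good event.* Let $\Pi$ be the joint law of a position drawn from $q$ and its value, and let $\Pi_N$ be its empirical version from step 1. Define

$$M_w=\int w(s)q(s)\,\nu_{\phi(s)}\,ds,\qquad Q_J=\frac1{|J|}\int_J\nu_{\phi(s)}\,ds.$$

For an admissible $w$, the number $\sqrt{M_w(A)}$ is the $L^2(\pi)$ norm of $\tau\mapsto\sqrt{\Pi(I_\tau\times A)}$. The same holds for $\hat M_w$ with $\Pi_N$. The triangle inequality in $L^2(\pi)$ gives

$$\rho(\hat M_w,M_w)\le\sqrt B\,\sup_{I,A}\big|\sqrt{\Pi_N(I\times A)}-\sqrt{\Pi(I\times A)}\big|.$$

Apply Lemma 1 to the sample of step 1 and, conditionally on the past, to each test. With probability at least $1-\delta$,

$$\rho(\hat M_w,M_w)\le\gamma_{j^*}\ \text{ for all admissible }w,\qquad\rho(\hat Q_J,Q_J)\le\gamma_j\ \text{ in every test of every stage }j.\tag{4}$$

We assume (4) from now on.

*Cells that pass.* Let $c=\max_{[0,s_y/2]}\phi$. Every $\nu_{\phi(s)}$ has second moment at most $2$ about $c$. If $J$ passes stage $j$ with weight $w$, then $\rho(Q_J,M_w)\le4\gamma_j\le1$. Taking $A=\mathbb R$ shows that $M_w$ has mass at most $4$, and hence second moment at most $8$ about $c$. Moreover,

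$$\int(v-c)\,M_w(dv)=\int w(s)q(s)(\phi(s)-c)\,ds\le0.$$

By Lemma 2 below,

$$\frac1{|J|}\int_J\phi-c\le4\gamma_j\big(18+12\ln(400kK)\big)\le120k\gamma_j\le\Delta_j.\tag{5}$$

*The case $\phi(s_y)\ge\phi(0)+\eta$.* Convexity gives $c\le\phi(s_y)-\eta/2$, and $\phi\ge\phi(s_y)$ on $[s_y,1]$. By (5), no cell passes the last stage. The procedure returns $x$.

*The case $\phi(s_y)\le\phi(0)-\eta$.* Now $c=\phi(0)$. Take $J^*$ and $w$ from Lemma 3. By fitness dependence, $M_w=Q_{J^*}$. By (4), the cell $J^*$ passes whenever it is tested. If the $m$-th cell to its right passes stage $j$, then (5) and Lemma 3 give

$$m\le16kK(\Delta_j+\eta/2)\le48kK\Delta_j.$$

Thus $J^*$ is always kept, and the procedure returns $y$.

In the remaining case, either answer is acceptable. □

**Lemma 2.** *Let $M,M'$ have mass at most $4$ and second moment at most $9$ about $c$. If $\rho(M,M')\le\gamma\le1$, then*

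$$\Big|\int(v-c)\,dM-\int(v-c)\,dM'\Big|\le\gamma\big(18+12\ln(2/\gamma)\big).$$

*Proof.* For $u>0$, let $G(u)$ and $G'(u)$ be the masses of $\{v>c+u\}$. Both are at most $\min(4,9/u^2)$. Hence $|G-G'|\le9/u^2$, and also

$$|G-G'|\le\gamma(\sqrt G+\sqrt{G'})\le2\gamma\min(2,3/u).$$

Use the second bound for $u\le3/\gamma$ and the first beyond. This gives $\int_0^\infty|G-G'|\le\gamma(9+6\ln(2/\gamma))$, which bounds the difference between the integrals of $(v-c)_+$. The same argument applies to $(c-v)_+$. □

**Lemma 3.** *Let $\phi$ be convex and $1$-Lipschitz on $[0,1]$, with $\phi(1)\ge\phi(0)=c$ and $\phi(s_y)\le c-\eta$. One of the initial lists contains a cell $J^*$ with the following properties.*

1. *For some admissible $w$, the function $wq$ is a probability density under which $\phi(s)$ has the same law as under the uniform law on $J^*$.*
2. *On the $m$-th cell of the same width to the right of $J^*$, we have $\phi\ge c-\eta/2+m\eta/(16k)$.*

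*Proof.* For $0\le u<\eta$, the equation $\phi(s)=c-u$ has exactly two solutions $s_-(u)<s_y<s_+(u)$. The set $\{(s,u):\phi(s)\le c-u\}$ is convex. Hence $s_-$ is increasing and convex, and $s_+$ is decreasing and concave. Also $s_-(0)=0$, and $s_-(\eta/2)\le s_y/2$ because $\phi(s_y/2)\le c-\eta/2$.

Let $p_\pm=|s_\pm'|$, using right derivatives. These functions are nondecreasing. They are at least $1$ by the Lipschitz condition. On $[0,\eta/2]$ they are at most $2/\eta$, because $s_\pm$ take values in $[0,1]$. Their product there lies between $1$ and $2^k$.

Divide $[0,\eta/2]$ into $k$ equal intervals. On one of them, say $U=[u_1,u_2]$, the product at most doubles. With $\alpha_\pm=p_\pm(u_1)$, we get

$$1\le\alpha_\pm\le p_\pm\le2\alpha_\pm\quad\text{on }U.$$

Choose the power of two $\omega$ with $\alpha_+\eta/(8k)<\omega\le\alpha_+\eta/(4k)$. It is one of the widths of step 2. The interval $s_+(U)$ has length at least $\alpha_+\eta/(2k)\ge2\omega$, so it contains a cell $J^*$ of width $\omega$.

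For the first property, let $s'$ be uniform on $J^*$ and put $s=s_-(c-\phi(s'))$. Then $\phi(s)=\phi(s')$. The maps $s_\pm$ are bi-Lipschitz on $U$. Writing $u(s)=c-\phi(s)$, the variable $s$ therefore has density

$$\frac{p_+(u(s))}{\omega\,p_-(u(s))}\quad\text{on an interval }I^*\subset s_-(U)\subset[0,s_y/2].$$

We have $q(s)=1/(Z(s+\eta))$ with $Z=\ln(1+Ks_y/2)\le k$. So this density is $wq$, where $w$ vanishes outside $I^*$ and equals $w_1w_2$ on $I^*$, with

$$w_1(s)=\frac1{p_-(u(s))},\qquad w_2(s)=\frac{Z(s+\eta)\,p_+(u(s))}{\omega}.$$

On $I^*$, the function $w_1$ is nonincreasing and at most $1/\alpha_-$. The function $w_2$ is nondecreasing. Since $s\le u_2\,p_-(u_2)\le\alpha_-\eta$ and $p_+/\omega\le16k/\eta$, we have $w_2\le32k^2\alpha_-$. Consequently,

$$w(s)=\int_0^{1/\alpha_-}\!\!\int_0^{32k^2\alpha_-}1\{s\in I^*,\ w_1(s)>\tau_1,\ w_2(s)>\tau_2\}\,d\tau_2\,d\tau_1.$$

Each integrand is the indicator of an interval, and the total mass is $32k^2=B$. Thus $w$ is admissible.

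For the second property, $\phi$ is at least $c-\eta/2$ at the left end of $J^*$. Across $J^*$ it increases by at least $\omega/(2\alpha_+)\ge\eta/(16k)$. By convexity, it increases by at least as much across each later cell. □

**Proof of Proposition 2.** Set

$$T=\lceil6d\ln(2S/\epsilon)\rceil,\quad m=\lceil\log_2(2/\delta)\rceil,\quad\tau=\frac\epsilon{6d^{3/2}},\quad\zeta=\frac1{1260d^{3/2}},\quad\xi=\frac1{10\sqrt d},$$

$$h=\frac{\xi\zeta}{8dT\ln(1+S/\tau)},\qquad\eta=\min\Big(\zeta h\tau,\ \frac\epsilon{2mT}\Big).$$

A *duel* between distinct $x,y\in\mathbb B(1)$ is a call of Select with $K=S/\eta$, where $z$ is the point of norm $R$ on the ray from $x$ through $y$. A duel between equal points is decided arbitrarily. The assumptions of Proposition 1 hold for every duel. We shall use at most $N_0=CmTd\ln(2d)$ duels, and we give each the failure probability $\delta/(2N_0)$. With probability at least $1-\delta/2$, all duels are then correct to within $\eta$.

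We need two facts about a convex body whose uniform law is centered with identity covariance. It contains $\mathbb B(1)$ and lies in $\mathbb B(d+1)$ [14]. Every halfspace containing a point of norm $t$ contains at least a fraction $1/e-t$ of its volume [5].

A *run* starts from $\mathcal K_0=\mathbb B(1)$. For $t=0,\dots,T-1$, use affine coordinates in which $\mathcal K_t$ is normalized as above. The new unit ball lies in the original one, so $f$ is $S$-Lipschitz on it in the new coordinates. Draw $x_t$ uniformly from $[-\xi,\xi]^d$, compute $\theta$ by Lemma 4, and put

$$\mathcal K_{t+1}=\{x\in\mathcal K_t:\langle\theta,x\rangle\le\|\theta\|/5\}.$$

This is always a convex body.

Suppose that all duels are correct and that all $x_t$ of a run are regular in the sense of Lemma 4. We claim that some $x_t$ has $f(x_t)\le f^*+\epsilon/2$. Assume otherwise. In the original coordinates, let $x^*\in\mathbb B(1)$ be a minimizer and put $\mathcal K^*=x^*+\frac\epsilon{2S}(\mathbb B(1)-x^*)$. Then $\mathcal K^*\subset\mathcal K_0$, and $f\le f^*+\epsilon/4$ on $\mathcal K^*$.

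Suppose that $\mathcal K^*\subset\mathcal K_t$, and work in the normalized coordinates. Every point of $\mathcal K_t$ is within $3d$ of $x_t$. By convexity, $g=\nabla f(x_t)$ satisfies $\|g\|\ge\epsilon/(6d)$, so $\|g\|_\infty\ge\tau$. Lemma 4 applies and in particular gives $\|\theta\|\ge1/2$. For $x\in\mathcal K^*$ we have $\langle g,x-x_t\rangle\le0$, and hence $\langle\theta,x-x_t\rangle\le1/20$. Since $\|x_t\|\le1/10$,

$$\langle\theta,x\rangle\le1/20+\|\theta\|/10\le\|\theta\|/5.$$

Thus $\mathcal K^*\subset\mathcal K_{t+1}$. The cut removes at least a fraction $1/e-1/5>1/6$ of the volume. After $T$ steps we get $(\epsilon/(2S))^d\le(5/6)^T$, which contradicts the choice of $T$. This proves the claim.

Make $m$ runs. Each consists only of regular points with conditional probability at least $1/2$. So at least one does, with probability at least $1-\delta/2$. Finally, go through all $mT$ points, keeping the winner of a duel at each step. The last winner is within $mT\eta\le\epsilon/2$ of the best of these points.

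Both $N_0$ and $\epsilon/\eta$ are bounded by polynomials in $d$ and $\ln(S/(\epsilon\delta))$. The cost bound follows from that of Proposition 1, which uses no assumption on $f$. □

**Lemma 4.** *Let $f$ be convex and $S$-Lipschitz on $\mathbb B(1)$, and let $x$ be uniform on $[-\xi,\xi]^d$. There is a set of "regular" points, of probability at least $1-1/(2T)$, at which $g=\nabla f(x)$ exists. There is also a procedure that makes at most $Cd\ln(2d)$ duels in $\mathbb B(1)$ and returns a vector $\theta$ with the following property. If $x$ is regular, $\|g\|_\infty\ge\tau$, and the duels are correct to within $\zeta h\tau$, then*

$$\|\theta-g/M\|\le\frac1{60d}\quad\text{for some }0<M\le\|g\|_\infty.$$

*Proof.* Let $\Lambda(v)=\operatorname{sign}(v)\ln(1+|v|/\tau)$, and let $\partial_i$ denote the right partial derivative. The function $\Lambda(\partial_if)$ is nondecreasing in direction $e_i$ and is bounded in absolute value by $\Lambda(S)$. Integrating in that direction gives

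$$E\big[\Lambda(\partial_if(x+he_i))-\Lambda(\partial_if(x-he_i))\big]\le2h\Lambda(S)/\xi.$$

Call $x$ regular if $f$ is differentiable there and these $d$ nonnegative increments are at most $\zeta/2$. By Markov's inequality, this fails with probability at most $4dh\Lambda(S)/(\xi\zeta)=1/(2T)$.

Since $\Lambda'(v)=1/(\tau+|v|)$, we have

$$|\Lambda(v')-\Lambda(v)|\ge\ln\Big(1+\frac{|v'-v|}{\tau+|v|}\Big).$$

At a regular point, therefore, $|\partial_if(x+te_i)-g_i|\le\zeta(\tau+|g_i|)$ for $|t|\le h$. If $G=\|g\|_\infty\ge\tau$, this yields

$$|f(x+te_i)-f(x)-tg_i|\le2\zeta hG.$$

Let $v,v'$ be multiples of coordinate vectors, of norm at most $h$. If $x+v$ wins a correct duel against $x+v'$, then

$$\langle g,v\rangle\le\langle g,v'\rangle+5\zeta hG.\tag{6}$$

First go through the $2d$ points $x\pm he_i$, keeping the winner each time. Write the last winner as $x+h\bar e$, and put $M=-\langle g,\bar e\rangle$. By (6), $G\ge M\ge G-10d\zeta G\ge G/2$. Hence $g_i/M\in[-2,2]$ for every $i$.

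For $\vartheta\in[-2,2]$, consider the duel between $x+\frac h2e_i$ and $x-\frac h2\vartheta\bar e$. By (6), it shows that $g_i/M\le\vartheta+20\zeta$ if the first point wins, and that $g_i/M\ge\vartheta-20\zeta$ otherwise. After $\lceil\log_2(4/\zeta)\rceil$ bisection steps we obtain $\theta_i$ with $|\theta_i-g_i/M|\le21\zeta$. Finally, $21\zeta\sqrt d=1/(60d)$. □

**Proof of Theorem 1.** In epoch $j\ge3$, apply Proposition 2 with $S=j$ and $\epsilon=\delta=2^{-j}$. Rescale space so that the inner and outer balls have radii $\ln\ln j$ and $\ln j$, whose ratio exceeds $2$. Always recommend the output of the last completed epoch, or the origin if there is none.

The assumptions of Proposition 2 hold for all large $j$. The inner ball eventually contains a minimizer. A coercive convex function grows at least linearly, whereas the maximum of $f$ on the inner ball is bounded by a polynomial in $\ln\ln j$. On $\mathbb B(2\ln j)$, both $|f|$ and the variance are bounded by a polynomial in $\ln j$. By convexity, so is the Lipschitz constant of $f$ on $\mathbb B(\ln j)$.

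By the first Borel–Cantelli lemma, almost surely the output of epoch $j$ has error at most $2^{-j}$ for all large $j$. Epoch $j$ costs at most $C_d\,j^C4^j$, where $C_d$ depends only on $d$. If $j$ is the last epoch completed after $n$ evaluations, then $n\le C_d'\,j^C4^j$. When $j\le\log_2n$, this gives $2^{-j}=O(n^{-1/2}\ln^Cn)$. Otherwise $2^{-j}\le1/n$. □

**Proof of Proposition 3.** Condition on $X_n$, assume that $f(X_n)-f^*\le D_n$, and drop the index $n$. Then $\|X-x^*\|\le r$ and $L\sigma^2=D/(4608\kappa)$.

We first check the assumptions of Proposition 1. Smoothness and strong convexity give

$$f(X-\sigma U_i)-f^*\le\big(\sqrt D+\sigma\sqrt{L/2}\big)^2\le4D=\tfrac\mu2(2r)^2\le f(X+3rU_i)-f^*.$$

The segment has length at most $4r$ and stays within $4r$ of $x^*$. Thus $\phi$ has Lipschitz constant at most $16Lr^2=32\kappa D$, and the standard deviation on the segment is at most $a+16b\kappa D$. We may take $S=a+32(1+b)\kappa D$. Given $U_i$, the selection is then correct to within $L\sigma^2/\sqrt d$, with probability at least $3/4$.

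The $V_i$ are independent and identically distributed unit vectors. Their average $\bar V$ satisfies $E\|\bar V-EV_1\|\le\lambda^{-1/2}$. By the bounded differences inequality, with probability at least $1-\delta/T$,

$$\|\bar V-EV_1\|\le\frac{1+\sqrt{2\ln(T/\delta)}}{\sqrt\lambda}\le\frac1{8\sqrt d}.$$

Put $g=\nabla f(X)$ and $W=\sqrt d\,\bar V$. On this event, Lemma 5 gives $\|W\|\le2$ and $\langle g,W\rangle\le-\|g\|/8+4L\sigma$. Therefore

$$f(X+\sigma W)\le f(X)-\sigma\|g\|/8+6L\sigma^2.$$

Write $f(X)-f^*=t^2D$ with $0\le t\le1$. Strong convexity gives $\|g\|\ge t\sqrt{2\mu D}$, so

$$\frac{f(X+\sigma W)-f^*}{D}\le t^2-\frac t{384\kappa}+\frac1{768\kappa}\le1-\frac1{768\kappa}.$$

The last inequality holds at $t=0$ and $t=1$, and hence on $[0,1]$ by convexity. A union bound over the $T$ iterations completes the proof. □

**Lemma 5.** *Let $f$ have $L$-Lipschitz gradient, let $g=\nabla f(X)$, and let $U$ be a uniform unit vector. Let $V=\pm U$ satisfy $f(X+\sigma V)\le f(X-\sigma V)+L\sigma^2/\sqrt d$ with probability at least $3/4$ given $U$. Then*

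$$\|EV\|\le1/\sqrt d,\qquad\sqrt d\,\langle g,EV\rangle\le-\|g\|/4+4L\sigma.$$

*Proof.* For a unit vector $v$, we have $E\langle v,U\rangle^2=1/d$ and $E\langle v,U\rangle^4\le3/d^2$. Hölder's inequality gives $1/\sqrt{3d}\le E|\langle v,U\rangle|\le1/\sqrt d$. The upper bound proves the first claim.

The function $\psi(u)=f(X+\sigma u)-f(X-\sigma u)-2\sigma\langle g,u\rangle$ is odd and is $2L\sigma^2$-Lipschitz on the unit ball. For $d\ge2$, the Poincaré inequality on the sphere gives $E\psi(U)^2\le4L^2\sigma^4/(d-1)$. For $d=1$, we have $|\psi|\le2L\sigma^2$. In both cases $E|\psi(U)|\le3L\sigma^2/\sqrt d$.

When the selection is correct, $2\sigma\langle g,V\rangle\le L\sigma^2/\sqrt d+|\psi(U)|$. Since $\langle g,V\rangle=\pm|\langle g,U\rangle|$, this implies

$$\langle g,V\rangle\le-|\langle g,U\rangle|+L\sigma/\sqrt d+|\psi(U)|/\sigma.$$

Otherwise $\langle g,V\rangle\le|\langle g,U\rangle|$. Taking expectations gives $E\langle g,V\rangle\le-\frac12E|\langle g,U\rangle|+4L\sigma/\sqrt d$, and the second claim follows. □

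**Proof of Theorem 2.** Return $X_T$, which has the required accuracy by Proposition 3. The cost is at most $C\lambda\sum_{n<T}K_n^2\ln^5(4K_n)$, where

$$K_n=4608\,\kappa\sqrt d\,\big(a/D_n+32(1+b)\kappa\big).$$

We have $D_n>\epsilon$ for $n<T$. Moreover, $\sum_{n<T}D_n^{-2}\le768\kappa/\epsilon^2$ and $T\le\lceil768\kappa\ln(D_0/\epsilon)\rceil$. These bounds give (2). □

**Proof of Proposition 4.** 1. Let $\mathcal F_\theta(x)$ equal $4\|x\|^2$ or $-\theta\|x-e_1\|^2$, each with probability $1/2$. Second moments grow polynomially, and

$$E\,\mathcal F_2(x)=\|x+e_1\|^2-2,\qquad E\,\mathcal F_3(x)=\tfrac12\|x+3e_1\|^2-6.$$

Multiplying the negative values by $3/2$ is a strictly increasing map that turns $\mathcal F_2$ into $\mathcal F_3$. A comparison-based algorithm therefore has the same law on both objectives. It cannot converge almost surely to both $-e_1$ and $-3e_1$.

2\. Let $\psi$ be the Legendre polynomial of degree $\lambda$ on $[0,1]$. It satisfies $|\psi|\le1$ and is orthogonal to all polynomials of lower degree. Also $\beta=\int_0^1u^\lambda\psi(u)\,du>0$. The function $H(u)=(u^\lambda-\frac1{\lambda+1})/\beta$ is strictly increasing on $[0,1]$. For $0\le t\le1$, let $\nu_t$ be the law of $H(U)$, where $U$ has density $1+t\psi$. Its mean is $t$. For other $t$, let $\nu_t$ be the point mass at $t$.

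Take $\epsilon\le1/8$ and $f_\pm(x)=2\epsilon\|x\mp e_1\|$. Both objectives satisfy the assumptions of Proposition 2 with $R=3$ and $S_\lambda=\max(2,\sup|H|)$. On $\mathbb B(3)$, the functions $f_\pm$ take values in $[0,8\epsilon]$. Their sets of $\epsilon$-optimal points are disjoint.

Consider a batch of $m\le\lambda$ points with levels $t_1,\dots,t_m$. After relabeling, the probability of a given ranking is

$$\int_{0<u_1<\dots<u_m<1}\prod_{i=1}^m\big(1+t_i\psi(u_i)\big)\,du.$$

The constant term is $1/m!$. The coefficient of $t_i$ is proportional to $\int_0^1\psi(u)u^{i-1}(1-u)^{m-i}\,du$, which vanishes. Under either objective, each ranking thus has probability $(1+O_\lambda(\epsilon^2))/m!$. For small $\epsilon$, the Kullback–Leibler divergence between the two laws of the ranking is $O_\lambda(\epsilon^4)$.

By the chain rule and Pinsker's inequality, the two laws of the output after at most $c_\lambda\epsilon^{-4}$ evaluations are within $1/2$ in total variation, if $c_\lambda$ is small enough. The two success probabilities then sum to at most $3/2$, so one of them is at most $3/4$. □
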